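# Sharp lower bounds on the distances from many vectors to a random subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many prescribed orthonormal vectors can be approximated by the span of an iid sample, if the random vector is bounded and only its covariance operator is known. For the leading $k$ eigenvectors we find the best possible lower bound on the expected sum of squared distances, for every spectrum, every $k$ and every sample size. It is the number of coupons missed by a coupon collector who may trade his duplicates. For arbitrary orthonormal vectors the same value is correct to within $\sqrt{k/2}$. For isotropic unit vectors in $\mathbb R^N$ and $1\ll k\ll N$, the most favourable distribution needs $(1+o(1))\sqrt{2kN}$ examples to learn $k$ targets with a kernel algorithm. We also find the best noise-free Gaussian process learning curve compatible with a given spectrum.

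## 1 Introduction

Consider a random vector $X$ in the unit ball of a Hilbert space $H$, a sample $\mathbf X=(X_1,\dots,X_m)$ of independent copies, and its linear span $[\mathbf X]$. Maurer [9] bounded the distance from a fixed unit vector $u$ to $[\mathbf X]$ in terms of the covariance operator $C$ of $X$. He showed that $d(u,[\mathbf X])^2\ge 1-4m\|C\|_\infty/\delta$ with probability at least $1-\delta$, provided that

$$4m(1-\|C\|_1)+16m^2\|C\|_\infty<\delta/2. \tag{1}$$

For $C=I/N$ on $\mathbb R^N$ this confines $m$ to the order $\sqrt N$. We ask what can happen beyond that point. If the distribution is designed with $k$ orthonormal targets in mind, how close to all of them can the span come?

The answer is given by a coupon collector. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C$, with eigenvectors $e_1,e_2,\dots$. The collector makes $m$ independent draws. Each yields coupon $i$ with probability $\lambda_i$, and a blank with probability $1-\|C\|_1$. Let $R$ be the set of coupons drawn. He then trades his $m-|R|$ duplicates and blanks, one at a time, for the missing coupon of smallest index, as long as there is one. Call the resulting set $A$. The number of coupons among the first $k$ which he still lacks is

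$$M_k=(k-m+D_k)_+,\qquad\text{where } D_k=|\{i\in R:i>k\}|.$$

Let $\mathcal X(C)$ be the class of random vectors with covariance operator $C$ and $\|X\|\le1$ a.s.

**Theorem 1.** *For all $m$, all $k\le\dim H$ and every continuous, nondecreasing, concave function $\varphi$ on $[0,k]$,*

$$\inf_{X\in\mathcal X(C)}\mathbb E\,\varphi\Big(\sum_{i=1}^k d(e_i,[\mathbf X])^2\Big)=\mathbb E\,\varphi(M_k).$$

*A single family of distributions approaches the infimum for all $m$, $k$ and $\varphi$.*

If $C=I/N$, then any orthonormal vectors can serve as $e_1,\dots,e_k$. For $k=1$ the least expected squared distance is $\prod_{j=1}^m(1-j/N)$, so the restriction to $m=O(\sqrt N)$ in [9] is necessary. For $1\ll k\ll N$ the least average squared distance is

$$\Big(1-\frac{m^2}{2kN}\Big)_++o(1).$$

The uniform distribution on the sphere gives $1-m/N$. For a general spectrum, no other targets are substantially easier than the leading eigenvectors:

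**Theorem 2.** *If $X\in\mathcal X(C)$ and $u_1,\dots,u_k$ are orthonormal, then*

$$\mathbb E\sum_{i=1}^k d(u_i,[\mathbf X])^2\ \ge\ \Big(k-m+\sum_{i>k}\big(1-(1-\lambda_i)^m\big)\Big)_+\ \ge\ \mathbb EM_k-\sqrt{k/2}.$$

The minimum of the average squared distance over all distributions and all orthonormal targets is thus determined to within $1/\sqrt{2k}$. The term $\sqrt{k/2}$ can be dropped from the lower bound $\mathbb EM_k-\sqrt{k/2}$ if $k=1$, if $k\ge m$, or if the spectrum is flat. We do not know whether it can always be dropped. Theorems 1 and 2 are proved in Sections 3 and 4.

As in [9], there are consequences for linear regression with square loss, because the hypothesis of a kernel algorithm lies in $[\mathbf X]$. The definitions and the proof of the next result are in Section 5.

**Theorem 3.** *(i) Let $C=I/N$ and let $u_1,\dots,u_k$ be orthonormal. The infimum, over $X\in\mathcal X(C)$ and all unitarily equivariant algorithms, of the normalized expected loss averaged over these targets is $\mathbb EM_k/k$.*

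*(ii) Let $C$ be arbitrary, and let the target be drawn from the centered Gaussian process with covariance $\langle x,y\rangle$. The infimum, over $X\in\mathcal X(C)$ and all algorithms, of the expected loss is*

$$L_m=\mathbb E\sum_{i\notin A}\lambda_i.$$

Section 6 evaluates these quantities in terms of the eigenvalues.

The usual lower bound for $k$ orthonormal targets counts dimensions and gives $\sum_i d(u_i,[\mathbf X])^2\ge k-m$; see [15], [6] and the account in [5]. In the isotropic case this bound and the one in [9] together show that $m$ must be at least of order $\max(k,\sqrt N)$, while the correct order is $\sqrt{kN}$. The spherical distribution is treated in [10]. Precise approximations to the expected projection and to the regression error are known under concentration hypotheses of Hanson–Wright type [3, 2], which are not available in the class $\mathcal X(C)$.

For Gaussian processes, Micchelli and Wahba [11] proved the lower bound $\sum_{i>m}\lambda_i$ for arbitrary designs, and Sollich and Halees [12] studied how tight a bound depending only on the spectrum can be. Theorem 3(ii) gives the optimal lower bound for noise-free iid observations and bounded kernels. Coupon collecting is a familiar example of inefficient iid sampling (see e.g. [13]). Here a small perturbation of that example turns out to be the most efficient one.

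Our proof represents a subspace by its determinantal measure [8]. Its main step is a correlation inequality, Lemma 1, which builds on the inductive method of Feder and Mihail [4].

## 2 Notation and definitions

The space $H$ is real and separable, of dimension $n\le\infty$. The covariance operator is not centered: $\langle Cy,z\rangle=\mathbb E\langle y,X\rangle\langle X,z\rangle$. Its trace, Hilbert–Schmidt and operator norms are $\|C\|_1$, $\|C\|_2$ and $\|C\|_\infty$. We assume that $C$ is nonsingular, which amounts to replacing $H$ by the closed span of the support of $X$. Then $(e_i)$ is an orthonormal basis of $H$, and an *index* is one of its labels $i=1,2,\dots$.

We write $P_W$ for the orthogonal projection onto $W$, and $H_l$ for the span of $e_1,\dots,e_l$. Put $\beta=1-\|C\|_1$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. Let $\delta_l=\lambda_l-\lambda_{l+1}\ge0$, with $\lambda_{n+1}=0$ if $n$ is finite. Then

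$$C=\sum_l\delta_lP_{H_l},\qquad \lambda(S)=\sum_l\delta_l\,|\{i\in S:i\le l\}|. \tag{2}$$

Let $W$ be a subspace with orthonormal basis $w_1,\dots,w_r$. For a set $S$ of $r$ indices define

$$\psi_W(S)=\det\big(\langle w_a,e_i\rangle\big)_{i\in S,\ a\le r},\qquad \mu_W(S)=\psi_W(S)^2.$$

By the Cauchy–Binet formula $\mu_W$ is a probability measure, the *determinantal measure* of $W$. For $W=\{0\}$ it is concentrated on the empty set. Any other basis of $W$, orthonormal or not, has proportional minors. We write $\mu_W(F)$ for the expectation of a function $F$, and $\chi_i(S)$ for the indicator of $i\in S$.

We use the following standard facts [8]. Under $\mu_W$,

$$\mu_W(1-\chi_i)=d(e_i,W)^2,\qquad \operatorname{Cov}(\chi_i,\chi_j)=-\langle P_We_i,e_j\rangle^2\le0\quad(i\ne j). \tag{3}$$

If $n$ is finite, then also:

- Conditioning on a value of $\chi_i$ of positive probability gives a determinantal measure on the other $n-1$ indices.
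- For $h\in\mathbb R^n$, the probability measure proportional to $\mu_W(S)\exp(\sum_{i\in S}h_i)$ is determinantal. It belongs to the image of $W$ under $\operatorname{diag}(e^{h_i/2})$.
- The support of $\mu_W$ is the set of bases of a matroid. Any two of its members are therefore joined, within the support, by a sequence of exchanges of one element.

A bounded function $F$ on the finite sets of indices is called *monotone* if it does not decrease when an index is added to the set, or when an element is replaced by a larger index not in the set. One draw of the collector acts on such functions by

$$KF(S)=\big(\beta+\lambda(S)\big)F(S)+\sum_{i\notin S}\lambda_iF(S\cup\{i\}),$$

so that $\mathbb EF(R)=K^mF(\emptyset)$.

## 3 Proof of Theorem 1

We start with the correlation inequality. If $F$ depends only on $S\cap V$, or only on $S\setminus V$, it follows from negative association [4, 8]. We need functions which depend on both parts.

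**Lemma 1.** *Let $W$ have finite dimension $r$, let $V$ be a set of indices and let $\nu(S)=|S\cap V|$. Let $F$ be a bounded function on the sets of size $r$ which does not decrease when an element outside $V$ is exchanged for an element of $V$. Then $\operatorname{Cov}(F,\nu)\ge0$ under $\mu_W$.*

*Proof.* For large $l$, the measure $\mu_W$ conditioned on $S\subseteq\{1,\dots,l\}$ is the determinantal measure of $P_{H_l}W$, and it tends to $\mu_W$ in total variation. So we may assume that $n$ is finite, and we use induction on $n$.

If $\nu$ is a.s. constant there is nothing to prove, and this covers $n=1$. If some $\chi_i$ is a.s. constant, the induction hypothesis applies. We exclude both cases. Replacing $F$ by $F+\epsilon\nu$ and letting $\epsilon\downarrow0$ at the end, we may also assume that the exchanges in question increase $F$ strictly.

Let $\mathbb E_h$ and $\operatorname{Cov}_h$ refer to the measure proportional to $\mu_W(S)\exp(\sum_{i\in S}h_i)$. Put $\sigma_i=1$ for $i\in V$ and $\sigma_i=-1$ otherwise, and define

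$$c(h)=\operatorname{Cov}_h(F,\nu),\qquad c_i(h)=\sigma_i\operatorname{Cov}_h(F,\chi_i)=\sigma_i\frac{\partial}{\partial h_i}\mathbb E_hF.$$

Since $\sum_i\sigma_i\chi_i=2\nu-r$, we have $\sum_ic_i=2c$. We make two observations.

(a) *If $c(h)<0$, then $c_i(h)<0$ for every $i$.* We have $\nu=\sum_{j\in V}\chi_j=r-\sum_{j\notin V}\chi_j$. Applying (3) to whichever sum omits $i$ gives $\sigma_i\operatorname{Cov}_h(\nu,\chi_i)\ge0$. Conditioning on $\chi_i$ gives

$$c(h)=\mathbb E_h\operatorname{Cov}_h(F,\nu\mid\chi_i)+c_i(h)\,\frac{\sigma_i\operatorname{Cov}_h(\nu,\chi_i)}{\operatorname{Var}_h\chi_i}.$$

The first term is nonnegative by the induction hypothesis, and (a) follows.

(b) *The sign of $c_i(h)$ does not depend on $h_i$.* Indeed

$$c_i(h)=\sigma_i\operatorname{Var}_h(\chi_i)\,\big(\mathbb E_h[F\mid\chi_i=1]-\mathbb E_h[F\mid\chi_i=0]\big),$$

and the conditional expectations do not involve $h_i$.

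Suppose that the open set $\Omega=\{h:c(h)<0\}$ is not empty. Let $\ell$ be a line which is parallel to the $i$-th axis and meets $\Omega$. By (a) and (b), $c_i<0$ on all of $\ell$. At a limit point of $\Omega\cap\ell$ we have $c_j\le0$ for all $j$, by (a) and continuity. As $c_i<0$ there, we get $2c=\sum_jc_j<0$. So $\Omega\cap\ell$ is both open and closed in $\ell$, and $\ell\subseteq\Omega$. Changing one coordinate at a time, we conclude that $\Omega=\mathbb R^n$. Hence every $c_i$ is negative everywhere.

Since $\nu$ is not constant, the support contains sets $S$ and $S'=(S\setminus\{j\})\cup\{i\}$ with $j\in S\setminus V$ and $i\in V\setminus S$. For $t>0$ let $h$ equal $t$ on $S$ and $-t$ elsewhere, and define $h'$ in the same way from $S'$. We pass from $h$ to $h'$ by increasing $h_i$ and decreasing $h_j$, so $\mathbb E_{h'}F<\mathbb E_hF$. As $t\to\infty$ the two measures concentrate on $S'$ and $S$ respectively. This gives $F(S')\le F(S)$, a contradiction. Thus $\Omega$ is empty and $c(0)\ge0$. ∎

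**Lemma 2.** *Let $F$ be monotone and let $W$ be finite dimensional.*

*(i) $\mu_{W+\mathbb Rx}(F)\ge\mu_W(F)$ for every $x\in H$.*

*(ii) $\mu_W(\lambda F)\le\mu_W(\lambda)\,\mu_W(F)$.*

*(iii) $KF$ is monotone.*

*Proof.* (i) This is known [8], and we recall the argument. We may assume that $x$ is a unit vector orthogonal to $W$. Adjoin a basis vector $e_*$ to $H$. The determinantal measure of $W+\mathbb R(x+e_*)$ is an equal mixture of $\mu_{W+\mathbb Rx}$ and of $\mu_W$ with the index $*$ added. Apply Lemma 1 to $F(S\setminus\{*\})$, with $V$ the set of original indices.

(ii) By Lemma 1, $F$ has nonnegative covariance with $|\{i\in S:i>l\}|$ for every $l$. Since $|S|$ is constant, the claim follows from (2).

(iii) $KF$ is an average of the functions $F(S)$ and $F(S\cup\{l\})$, so it is bounded and does not decrease when an index is added. Now let $j<i$, $S=T\cup\{j\}$ and $S'=T\cup\{i\}$, where $i,j\notin T$. Draws other than $i$ and $j$ contribute nonnegative terms to $KF(S')-KF(S)$. The draws $i$ and $j$ together contribute

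$$\lambda_i\big(F(S')-F(S)\big)+(\lambda_j-\lambda_i)\big(F(S\cup S')-F(S)\big)\ge0.\qquad ∎$$

The next lemma compares the span with the coupons drawn.

**Lemma 3.** *If $X\in\mathcal X(C)$ and $F$ is monotone, then $\mathbb E\,\mu_{[\mathbf X]}(F)\ge\mathbb EF(R)$.*

*Proof.* Fix a subspace $W$ of finite dimension $r$ and put $q=d(X,W)^2\in[0,1]$. For $|S|=r+1$, expand the corresponding minor of $(w_1,\dots,w_r,X)$ along its last column. This gives

$$q\,\mu_{W+\mathbb RX}(S)=\Big(\sum_{i\in S}\pm\langle X,e_i\rangle\,\psi_W(S\setminus\{i\})\Big)^2.$$

Since $C$ is diagonal in the basis $(e_i)$, the cross terms have mean zero, and

$$\mathbb E\big[q\,\mu_{W+\mathbb RX}(F)\big]=\sum_S\mu_W(S)\sum_{i\notin S}\lambda_iF(S\cup\{i\}). \tag{4}$$

This identity holds for every bounded $F$. For $F=1$ it gives $\mathbb E(1-q)=\beta+\mu_W(\lambda)$. Using parts (i) and (ii) of Lemma 2 in turn, we obtain

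$$\begin{aligned}
\mathbb E\,\mu_{W+\mathbb RX}(F)&\ge\mathbb E\big[q\,\mu_{W+\mathbb RX}(F)\big]+\mathbb E(1-q)\,\mu_W(F)\\
&\ge\mathbb E\big[q\,\mu_{W+\mathbb RX}(F)\big]+\mu_W\big((\beta+\lambda)F\big)=\mu_W(KF).
\end{aligned}$$

By Lemma 2(iii) we can apply this successively to $X_m,X_{m-1},\dots,X_1$, each time conditioning on the earlier vectors. The result is $\mathbb E\,\mu_{[\mathbf X]}(F)\ge K^mF(\emptyset)$. ∎

For the converse we perturb the distribution which takes the value $e_i$ with probability $\lambda_i$. When a coupon is drawn twice, its main term can be cancelled, and the perturbation supplies a new direction of our choice.

**Lemma 4.** *There are $X^\epsilon\in\mathcal X(C)$, $0<\epsilon<1$, such that for every $m$ the samples $\mathbf X^\epsilon$ can be coupled with the collector so that, for every $i$,*

$$d(e_i,[\mathbf X^\epsilon])^2\to\mathbf 1\{i\notin A\}\quad\text{in probability as }\epsilon\to0.$$

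*Proof.* Let $J$ be one draw, and put $e_J=0$ if it is blank. Let $g_1,g_2,\dots$ be uniform on $[-1,1]$, independent of each other and of $J$. Put

$$\xi=\sum_i\epsilon^i\sqrt{\lambda_i}\,g_ie_i,\qquad\text{so that }\|\xi\|\le\epsilon.$$

Let $Y=\xi$ if $J$ is blank, and $Y=(e_J+\xi)/\|e_J+\xi\|$ otherwise.

The covariance of $Y$ is diagonal. Indeed, of two distinct indices at least one, say $j$, differs from $J$, and replacing $g_j$ by $-g_j$ changes the sign of the $j$-th coordinate only. The diagonal entries $v_i$ satisfy

$$\sum_iv_i\ge\|C\|_1,\qquad \theta v_i\le\lambda_i,\qquad\text{where }\theta=\frac{(1-\epsilon)^2}{1+\epsilon^2}.$$

Let $X^\epsilon$ equal $Y$ with probability $\theta$, equal $e_i$ with probability $\lambda_i-\theta v_i$, and vanish otherwise. The specified probabilities add up to at most $\theta+(1-\theta)\|C\|_1\le1$, and $X^\epsilon\in\mathcal X(C)$.

With probability at least $\theta^m$, which tends to $1$, the span $[\mathbf X^\epsilon]$ is the span $W^\epsilon$ of $m$ independent copies $e_{J_t}+\xi_t$. Here $J_1,\dots,J_m$ are the collector's draws, and we use the same variables $g_{it}$ for all $\epsilon$.

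Assume first that $m\le n$. In the matrix with columns $e_{J_t}+\xi_t$, a row $i\notin R$ equals $\epsilon^i\sqrt{\lambda_i}\,(g_{it})_{t\le m}$, and a row $i\in R$ has entries bounded by $2$. The minor belonging to a set $S$ of $m$ indices is therefore

$$\epsilon^{\omega(S)}\Delta_S(\epsilon),\qquad\text{where }\omega(S)=\sum_{i\in S\setminus R}i$$

and $\Delta_S$ is a polynomial. Hadamard's inequality gives $\Delta_S(\epsilon)^2\le(4m)^m\prod_{i\in S\setminus R}\lambda_i$, so $\sum_S\Delta_S(\epsilon)^2$ is bounded uniformly in $\epsilon$.

Among the sets of size $m$, the integer $\omega(S)$ has its unique minimum at $S=A$. Moreover $\Delta_A(0)\ne0$ a.s. This is because the rows $i\in R$ of that determinant are indicators of disjoint nonempty sets, while the other rows are independent and have densities. Hence $\mu_{W^\epsilon}(A)\to1$ a.s., and the claim follows from (3).

If $m>n$, then $A$ contains every index. By the case $m=n$, the first $n$ vectors a.s. span $H$ for small $\epsilon$. ∎

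*Proof (of Theorem 1).* Every set $S$ in the support of $\mu_{[\mathbf X]}$ has at most $m$ elements, so

$$|\{1,\dots,k\}\setminus S|\ \ge\ G(S):=\min\Big\{k,\ \big(k-m+|\{i\in S:i>k\}|\big)_+\Big\}.$$

The function $\varphi\circ G$ is monotone and $G(R)=M_k$. By (3), Jensen's inequality and Lemma 3,

$$\mathbb E\,\varphi\Big(\sum_{i\le k}d(e_i,[\mathbf X])^2\Big)\ge\mathbb E\,\varphi\big(\mu_{[\mathbf X]}(G)\big)\ge\mathbb E\,\mu_{[\mathbf X]}(\varphi\circ G)\ge\mathbb E\,\varphi(M_k).$$

For the vectors $X^\epsilon$ of Lemma 4, the left side tends to $\mathbb E\,\varphi(M_k)$ by bounded convergence. ∎

## 4 Proof of Theorem 2

Let $P_t$ be the projection onto the span of $X_1,\dots,X_t$, and let $Q_t=I-P_t$. For a finite dimensional subspace $U$ define

$$a_t(U)=\mathbb E\operatorname{tr}\big((I-P_U)P_t\big),\qquad\text{and let}\qquad b_t(k)=\sum_{i>k}\big(1-(1-\lambda_i)^t\big).$$

The first step in the next proof is familiar from the analysis of the randomized Kaczmarz method [14].

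**Lemma 5.** *For all $t\ge0$ and all finite dimensional $U$ we have $a_t(U)\ge b_t(\dim U)$.*

*Proof.* We use induction on $t$, for all $U$ at once. Both sides vanish for $t=0$. Let $\dim U=k$. The operator $P_{t+1}-P_t$ is the projection onto the span of $Q_tX_{t+1}$, a vector of norm at most $1$. It therefore dominates $(Q_tX_{t+1})\otimes(Q_tX_{t+1})$, and

$$a_{t+1}(U)\ge a_t(U)+\mathbb E\operatorname{tr}\big((I-P_U)Q_tCQ_t\big).$$

Insert (2) and discard the terms with $l\le k$, which are nonnegative. For $l>k$ we use $Q_tP_{H_l}Q_t\le Q_t$ to get

$$\operatorname{tr}\big((I-P_U)Q_tP_{H_l}Q_t\big)\ge\operatorname{tr}(P_{H_l}Q_t)-\operatorname{tr}(P_UQ_t).$$

The right side has expectation $l-k+a_t(H_l)-a_t(U)$. Since $\sum_{l>k}\delta_l=\lambda_{k+1}\le1$, the induction hypothesis for $U$ and for the spaces $H_l$ gives

$$\begin{aligned}
a_{t+1}(U)&\ge(1-\lambda_{k+1})\,b_t(k)+\sum_{l>k}\delta_l\big(l-k+b_t(l)\big)\\
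&=b_t(k)+\sum_{l>k}\delta_l\sum_{k<i\le l}(1-\lambda_i)^t\\
&=b_t(k)+\sum_{i>k}\lambda_i(1-\lambda_i)^t=b_{t+1}(k).\qquad ∎
\end{aligned}$$

*Proof (of Theorem 2).* Let $U$ be the span of the $u_i$. As $\operatorname{tr}P_m\le m$,

$$\sum_{i\le k}d(u_i,[\mathbf X])^2=k-\operatorname{tr}(P_UP_m)\ge k-m+\operatorname{tr}\big((I-P_U)P_m\big).$$

The left side is nonnegative, so Lemma 5 gives the first inequality.

For the second, put $Z=m-D_k$ and $z=\mathbb EZ=m-b_m(k)$, so that $M_k=(k-Z)_+$. Let $Z_t$ be the corresponding quantity for the $m-1$ draws other than the $t$-th. Then $Z-Z_t=0$ if draw $t$ is a coupon $i>k$ which occurs only once, and $Z-Z_t=1$ otherwise. Hence $\sum_t(Z-Z_t)^2\le2Z$. The Efron–Stein inequality $\operatorname{Var}Z\le\mathbb E\sum_t(Z-Z_t)^2$ (see [1]) gives $\operatorname{Var}Z\le2z$. With $s=|k-z|$ we have

$$\mathbb E(k-Z)^2\le2z+s^2\le2k+2s+s^2\le\big(\sqrt{2k}+s\big)^2.$$

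Therefore

$$0\le\mathbb EM_k-(k-z)_+=\tfrac12\big(\mathbb E|k-Z|-s\big)\le\sqrt{k/2}, \tag{5}$$

which is the second inequality. ∎

If $k\ge m$, the difference in (5) is zero. For $k=1$ there is also no loss, by the following argument. The Gram determinant of $\mathbf X$ is at most $1$, so $d(u,[\mathbf X])^2$ is at least the Gram determinant of $(u,X_1,\dots,X_m)$. Iterating (4) from $W=\mathbb Ru$ shows that the latter has expectation

$$\sum_i\langle u,e_i\rangle^2\,\Pr\{|R|=m,\ i\notin R\}.$$

The probability is smallest for $i=1$, where it equals $\mathbb EM_1$.

## 5 Application to linear regression

An algorithm $f:H^m\times\mathbb R^m\to H$ receives $\mathbf X$ and the labels $\langle u,X_t\rangle$, and returns a hypothesis $w$. Its loss is $\langle C(w-u),w-u\rangle$, which we normalize by dividing by $\langle Cu,u\rangle$. The algorithm is *unitarily equivariant* if $f(T\mathbf x,\mathbf y)=Tf(\mathbf x,\mathbf y)$ for every unitary $T$. As observed in [9], taking for $T$ the reflection in $[\mathbf x]$ forces $f(\mathbf x,\mathbf y)\in[\mathbf x]$.

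In the Gaussian model the target is the random function $g(x)=\sum_i\gamma_i\langle e_i,x\rangle$, with independent standard normal $\gamma_i$. An algorithm observes $\mathbf X$ and the values $g(X_t)$. It may return any predictor, and its loss is the squared error at an independent copy of $X$.

*Proof (of Theorem 3).* (i) For $C=I/N$ and a unit vector $u$, the normalized loss is $\|w-u\|^2$. For an equivariant algorithm this is at least $d(u,[\mathbf X])^2$. Minimum norm least squares is equivariant and returns $P_{[\mathbf X]}u$, so it achieves equality. Now apply Theorem 1 with $\varphi(x)=x$.

(ii) Given the observations, $g(x)$ has mean $g(P_{[\mathbf X]}x)$ and variance $d(x,[\mathbf X])^2$. The least expected loss for a given distribution is therefore

$$\mathbb E\operatorname{tr}\big(C(I-P_{[\mathbf X]})\big)=\mathbb E\sum_i\lambda_i\,d(e_i,[\mathbf X])^2=\sum_k\delta_k\,\mathbb E\sum_{i\le k}d(e_i,[\mathbf X])^2.$$

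By Theorem 1 this is at least $\sum_k\delta_k\,\mathbb EM_k=L_m$. By Lemma 4 and dominated convergence it tends to $L_m$ along $X^\epsilon$. ∎

The change of inner product used in [9] extends the lower bound in (i) to any spectrum. Suppose that $\langle Cu_i,u_j\rangle$ is the identity matrix, and apply Theorem 2 to the random vector $\lambda_1^{-1/2}C^{1/2}X$ and the targets $C^{1/2}u_i$. For every equivariant algorithm, the sum of the $k$ expected losses is then at least

$$k-m+\sum_{i>k}\Big(1-\big(1-\lambda_i^2/\lambda_1\big)^m\Big).$$

We do not claim that this extension is sharp. The lower bounds for equivariant algorithms use only $w\in[\mathbf X]$, so they also hold for noisy labels. Their attainment in (i) uses exact labels.

## 6 The sequence of eigenvalues

Inserting $1-(1-\lambda)^m\ge m\lambda-m^2\lambda^2/2$ in Theorem 2 gives, for any orthonormal targets,

$$\frac1k\,\mathbb E\sum_{i\le k}d(u_i,[\mathbf X])^2\ \ge\ 1-m\|C\|_\infty-\frac{m(1-\|C\|_1)+\frac12m^2\|C\|_2^2}{k}.$$

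Since $\|C\|_2^2\le\|C\|_\infty$, the two terms which (1) requires to be small now need only be small compared with $k$. For the flat spectrum we can be more precise.

**Theorem 4.** *Let $C=I/N$ on $\mathbb R^N$, and let $\Phi=\mathbb EM_k/k$ be the least average squared distance for $k$ orthonormal targets. As $N\to\infty$:*

*(i) If $k$ is fixed and $m/\sqrt N\to c$, then $\Phi\to\mathbb E(1-\Pi/k)_+$, where $\Pi$ is Poisson with mean $c^2/2$.*

*(ii) If $k\to\infty$, $k/N\to0$ and $m/\sqrt{kN}\to c$, then $\Phi\to(1-c^2/2)_+$.*

*(iii) If $k/N\to\kappa>0$ and $m/N\to\alpha$, then $\Phi\to\kappa^{-1}\big(1-\alpha-(1-\kappa)e^{-\alpha}\big)_+$. This limit vanishes exactly when $\kappa\le1-(1-\alpha)e^{\alpha}$.*

*Moreover, for all $N$, $k$, $m$, all $X\in\mathcal X(C)$, all orthonormal $u_1,\dots,u_k$ and all $t>\rho:=m(2k+m-1)/(2N)$,*

$$\Pr\Big\{\sum_{i\le k}d(u_i,[\mathbf X])^2\le k-t\Big\}\le\Big(\frac{e\rho}{t}\Big)^t.$$

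*Proof.* Recall that $M_k=(k-Z)_+$, where $Z=m-D_k$. In case (i), with probability tending to $1$ none of the first $k$ coupons is drawn, and then $Z=m-|R|$. This number of repetitions converges in law to $\Pi$, by the classical limit theorem for the birthday problem [7].

In cases (ii) and (iii), (5) gives $\Phi=(1-z/k)_++o(1)$, where

$$z=m-(N-k)\big(1-(1-1/N)^m\big).$$

In case (ii) we have $m/N\to0$, so $z=m^2/(2N)+o(k)$. In case (iii) we have $z/N\to\alpha-(1-\kappa)(1-e^{-\alpha})$.

For the last assertion, note that given the earlier draws, the $j$-th draw adds $1$ to $Z$ with probability at most $(k+j-1)/N$, and otherwise adds nothing. Hence $\mathbb Ee^{sZ}\le\exp(\rho(e^s-1))$ for $s>0$. Theorem 1 with $\varphi(x)=-e^{s(k-x)}$ gives

$$\mathbb E\exp\Big(s\Big(k-\sum_{i\le k}d(u_i,[\mathbf X])^2\Big)\Big)\le\mathbb Ee^{s(k-M_k)}\le\mathbb Ee^{sZ}.$$

Apply Markov's inequality with $e^s=t/\rho$. ∎

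So for many targets, boundedness and second moments already give exponential tail bounds. The three limits are also stable under the perturbations considered in [9]. If $(\lambda_i)$ is at $\ell_1$-distance $\epsilon_N$ from the flat sequence, the two collectors can be coupled so that each draw differs with probability at most $\epsilon_N$. Then $\mathbb EM_k$ changes by at most $m\epsilon_N$, and the limits of $\mathbb EM_k/k$ persist whenever $m\epsilon_N=o(k)$.

Finally we compare the optimal learning curve of Theorem 3(ii) with the Micchelli–Wahba bound.

**Theorem 5.** *Let $m<n$ and $\tau=\sum_{i>m}\lambda_i$. Then $\tau\le L_m\le\tau(2-\tau)$. The first inequality is strict if $\lambda_i<\lambda_m$ for some $i$. The second cannot be improved for any $m$ and $\tau\in(0,1)$.*

*Proof.* Since $|A|=m$, we have $\lambda(A)\le\lambda_1+\dots+\lambda_m$. This inequality is strict whenever a coupon $i$ with $\lambda_i<\lambda_m$ is drawn, which proves the assertions on the lower bound.

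Put $x_k=\Pr\{k\notin A\}=\Pr\{k\notin R,\ M_k>0\}$. Then

$$x_k\le\Pr\{k\notin R,\ M_{k+1}>0\}\le\Pr\{k+1\notin R,\ M_{k+1}>0\}=x_{k+1}.$$

For the second step, condition on the positions and values of the draws larger than $k+1$, which determine $M_{k+1}$, and use $\lambda_k\ge\lambda_{k+1}$. Also $\sum_{k\le m}x_k=\mathbb EM_m=\mathbb ED_m\le m\tau$. Chebyshev's sum inequality now gives $\sum_{k\le m}\lambda_kx_k\le(1-\tau)\tau$. The remaining terms of $L_m=\sum_k\lambda_kx_k$ add at most $\tau$.

For sharpness take $m$ eigenvalues equal to $(1-\tau)/m$, followed by $l$ eigenvalues equal to $\tau/l$. As $l\to\infty$ we have $\mathbb ED_m\to m\tau$, and $x_k=(1-\tau/l)^m\to1$ for $k>m$. Hence $L_m\to\tau(2-\tau)$. ∎
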